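# ON THE OPTIMAL CONVERGENCE FACTOR OF INEXACT SOR-LIKE METHODS FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the generalized SOR-like method can be improved when both the leading block and the Schur complement are replaced by symmetric positive definite preconditioners, with condition number bounds $\kappa_A$ and $\kappa_S$. Let $\rho_A$ and $\rho_S$ be the corresponding Chebyshev factors. Among consistent stationary multistep methods with scalar coefficients, any finite memory and one solve with each preconditioner per step, the optimal worst-case convergence factor is the larger root of $\rho^2=(1-\rho_A)\rho_S\,\rho+\rho_A$. It is attained by an SOR-like sweep with one momentum term. If $\kappa_A\le 1+\rho_S$, an example shows that nonstationary and Krylov subspace methods built from the same preconditioners cannot improve it either. For other $\kappa_A$ they can at most double the worst-case rate. We also find the worst-case optimal parameters of the inexact generalized SOR-like method itself, whose rate can be smaller than the optimal one by an arbitrarily large factor.

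AMS Mathematics Subject Classification: 65F10, 65F08, 65Y20

Key words and phrases: Saddle point problems; generalized SOR-like method; inexact solver; optimal convergence factor; lower bound

## 1. Introduction

We consider the saddle point problem

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1}$$

with $A\in R^{m\times m}$ symmetric positive definite and $B\in R^{m\times n}$ of rank $n$. Its solution is denoted by $(x^*,y^*)$. Let $P$ and $Q$ be symmetric positive definite preconditioners such that

$$\operatorname{spec}(P^{-1}A)\subset[a_1,a_2],\qquad \operatorname{spec}(Q^{-1}B^TA^{-1}B)\subset[\mu_1,\mu_2],\tag{2}$$

where $a_1,\mu_1>0$. The *worst case* is always taken over all problems, of all sizes, that satisfy (2). No commutativity is assumed. We put

$$\kappa_A=\frac{a_2}{a_1},\quad \kappa_S=\frac{\mu_2}{\mu_1},\quad \rho_A=\frac{\sqrt{\kappa_A}-1}{\sqrt{\kappa_A}+1},\quad \rho_S=\frac{\sqrt{\kappa_S}-1}{\sqrt{\kappa_S}+1},$$

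and exclude the trivial case $\kappa_A=\kappa_S=1$.

The SOR-like method for (1) is due to Golub, Wu and Yuan [8]. Feng and Shao [6] studied a generalization with four parameters and left their optimal choice open. They also suggested an inexact solver when $A$ is hard to invert.

For exact solves, that is $P=A$, Bai, Parlett and Wang [1] reached the factor $\rho_S$ with two parameters, and Louka and Missirlis [11] optimized larger families. The classical Chebyshev bound shows that $\rho_S$ is the limit in this case.

For inexact solves there are many upper bounds. Bramble, Pasciak and Vassilev [4] bounded the convergence factor of the suitably scaled inexact Uzawa method by $F(1-1/\kappa_A,\,1-1/\kappa_S)$, where

$$F(\delta,\gamma)=\tfrac12\Big(\gamma(1-\delta)+\sqrt{\gamma^2(1-\delta)^2+4\delta}\Big).$$

Bai and Wang [2] gave quasi-optimal parameters, and the monograph [5] treats parameter optimization within particular families of methods. Bramble and Pasciak [3] found a scaling that permits conjugate gradient acceleration; see [10] for recent work. Refined eigenvalue estimates were obtained by Zulehner [18] and Notay [12, 13]. Lower bounds that are sharp up to constant factors are known in affinely constrained optimization [15], in terms of the condition numbers of $A$ and $B^TB$. To our knowledge, the exact limit under (2) has not been determined.

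In this paper we show that, for stationary multistep methods with one solve with $P$ and one with $Q$ per step, the limit is

$$\rho_*=F(\rho_A,\rho_S).\tag{3}$$

Thus it is the function of [4], evaluated at the two Chebyshev factors. When $\kappa_A\le1+\rho_S$, the same limit holds for nonstationary and adaptive methods. These two lower bounds, Theorem 2 and Theorem 4(i), are our main results. The matching upper bound combines the scaling of [3] with the second order Richardson method [7]. The eigenvalue estimates behind our upper bounds are of the kind found in [12, 13, 18], and we include their short proofs.

In Section 2 we optimize the inexact generalized SOR-like method. In Section 3 we prove that $\rho_*$ is the optimal factor of stationary methods. In Section 4 we construct examples for nonstationary methods and compare the factors.

## 2. The inexact generalized SOR-like method

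Replacing the solve with $A$ in the method of [6] by a solve with $P$, we get

$$\begin{aligned}x^{(k+1)}&=x^{(k)}+\omega P^{-1}\big(b-Ax^{(k)}-By^{(k)}\big),\\ y^{(k+1)}&=y^{(k)}+\tau Q^{-1}\big(B^T[\theta x^{(k+1)}+(1-\theta)x^{(k)}]-q\big).\end{aligned}\tag{4}$$

In terms of the parameters $\omega,r,h,\alpha$ of [6], we have $\theta=r/\omega$ and $\tau=\omega/(\alpha r-h)$. Every real triple $(\omega,\tau,\theta)$ with $\omega\tau\ne0$ arises in this way.

Let $M$ be the iteration matrix of (4). For $m=n=1$, $P^{-1}A=a$ and $Q^{-1}B^TA^{-1}B=\mu$, its characteristic polynomial is

$$\chi_{a,\mu}(\lambda)=(\lambda-1)^2+\omega a(\lambda-1)+\omega a\,\tau\mu\,[\lambda+(\theta-1)(\lambda-1)].\tag{5}$$

We use the following form of Young's criterion [17].

**Lemma 1.** *Let $\rho>0$. Both zeros of a monic real quadratic $\chi$ lie in $|\lambda|\le\rho$ if and only if $\chi(\rho)\ge0$, $\chi(-\rho)\ge0$ and $\chi(0)\le\rho^2$.*

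**Lemma 2.** *Suppose that $\theta=1$, $\omega>0$ and $\tau>0$, and let $\lambda$ be an eigenvalue of $M$. If $\lambda$ is not real, then $|\lambda|^2\le1-\omega a_1$. If $\lambda$ is real, then either $\lambda\in[1-\omega a_2,1-\omega a_1]$, or $\chi_{a,\mu}(\lambda)=0$ for some $a\in[a_1,a_2]$ and $\mu\in[\mu_1,\mu_2]$.*

*Proof.* In the variables $P^{1/2}x$ and $Q^{1/2}y$ we may assume that $P=I$ and $Q=I$. Put $z=\lambda-1$. An eigenvector $(u,v)$ satisfies

$$(zI+\omega A)u+\omega Bv=0,\qquad zv=\tau\lambda B^Tu.$$

If $\lambda$ is not real, then $u\ne0$, and we take $\|u\|=1$. Eliminating $v$ gives

$$z^2+\omega(u^HAu)z+\omega\tau\|B^Tu\|^2\lambda=0.$$

This is a monic real quadratic equation in $\lambda$, so $|\lambda|^2=1-\omega u^HAu\le1-\omega a_1$.

Now let $\lambda$ be real and outside $[1-\omega a_2,1-\omega a_1]$. Then $v\neq0$, and we take $v$ real with $\|v\|=1$. The function $\psi(a)=\omega a/(z+\omega a)$ is continuous on $[a_1,a_2]$. Eliminating $u$ gives

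$$z+\tau\lambda\,w^T\psi(A)w=0,\qquad w=A^{-1/2}Bv.$$

Here $\mu=\|w\|^2\in[\mu_1,\mu_2]$. By the intermediate value theorem, $w^T\psi(A)w=\mu\psi(a)$ for some $a\in[a_1,a_2]$. Hence $\chi_{a,\mu}(\lambda)=0$. □

From now on, $\sigma=\sqrt{\kappa_S}$. The function

$$G(\nu)=\frac{\nu-1}{\nu}\cdot\frac{\nu^2-\kappa_S}{\nu+\kappa_S}$$

increases strictly from $0$ to $\infty$ on $[\sigma,\infty)$. We define $\nu_G\ge\sigma$ and $\rho_G\in(0,1)$ by

$$G(\nu_G)=2(\kappa_A-1),\qquad \rho_G=\frac{\nu_G-1}{\nu_G+1}.\tag{6}$$

**Theorem 1.** *The minimum over all real $\omega,\tau,\theta$ of the worst-case spectral radius of $M$ is $\rho_G$. It is attained at*

$$\theta=1,\qquad \omega=\frac{1-\rho_G^2}{a_1},\qquad \tau=\frac{1-\rho_G}{\rho_G\,\mu_1}\Big(1-\frac1{\kappa_A(1+\rho_G)}\Big).\tag{7}$$

*Proof.* Suppose that the worst-case spectral radius is at most $\rho\in(0,1)$. Take $P=I_2$, $Q=1$, $A=aI_2$ and $B=(\sqrt{a\mu},0)^T$. The eigenvalues of $M$ are $1-\omega a$ and the zeros of $\chi_{a,\mu}$. In particular $\omega>0$. Put

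$$d=1-\rho,\quad s=1+\rho,\quad u=\frac1{\omega a_2},\quad t=\tau\mu_1,\quad v=(\theta-1)t.$$

By Lemma 1, $\chi_{a_2,\mu_1}(\rho)\ge0$ and $\chi_{a_2,\mu_2}(-\rho)\ge0$, that is,

$$d^2u-d+\rho t-dv\ge0,\qquad s^2u-s-\kappa_S(\rho t+sv)\ge0.\tag{8}$$

The conditions $\chi_{a_1,\mu_i}(0)\le\rho^2$, $i=1,2$, say that both $1+v$ and $1+\kappa_Sv$ are at least $\kappa_Adsu$. Adding $\kappa_S$ times the first inequality of (8) to the second, we obtain

$$(s^2+\kappa_Sd^2)u\ \ge\ s(1+\kappa_Sv)+\kappa_Sd(1+v)\ \ge\ (s+\kappa_Sd)\,\kappa_Adsu.\tag{9}$$

Let $\nu=s/d>1$, so that $d=2/(\nu+1)$. The inequality between the outer terms of (9) is equivalent to $G(\nu)\ge2(\kappa_A-1)$. This forces $\nu\ge\sigma$, and then $\nu\ge\nu_G$. Hence $\rho\ge\rho_G$.

Conversely, take $\rho=\rho_G$ and the parameters (7). Then $v=0$, $\kappa_Adsu=1$ and $\tau>0$. The first inequality of (8) is an equality by the choice of $\tau$. By (6), equality holds throughout (9), so the second inequality of (8) is an equality too. It gives $su>1$, and therefore $[1-\omega a_2,1-\omega a_1]\subset[-\rho,\rho^2]$. For all admissible $a$ and $\mu$ we have

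$$\frac{\chi_{a,\mu}(\rho)}{\omega a}\ge d^2u-d+\rho t=0,\qquad \frac{\chi_{a,\mu}(-\rho)}{\omega a}\ge s^2u-s-\kappa_S\rho t=0,$$

and $\chi_{a,\mu}(0)=1-\omega a\le\rho^2$. By Lemmas 1 and 2, all eigenvalues of $M$ lie in $|\lambda|\le\rho$. □

Thus the choice $r\ne\omega$ gives no worst-case gain, whatever the quality of $P$. For $a_1=a_2=1$, (7) reduces to the parameters of [1].

## 3. The optimal stationary method

Let $E$ be the shift, $Ex^{(k)}=x^{(k+1)}$. By a *stationary method* we mean an iteration

$$\begin{aligned}f_1(E)x^{(k)}&=P^{-1}\big[g_1(E)(b-Ax^{(k)})-g_0(E)By^{(k)}\big],\\ f_2(E)y^{(k)}&=Q^{-1}g_2(E)(B^Tx^{(k)}-q).\end{aligned}\tag{10}$$

Here $f_1,f_2$ are monic polynomials of an arbitrary degree $N\ge1$, the polynomials $g_0,g_1$ have degree less than $N$, and $g_2$ has degree at most $N$. The coefficients may be complex and may depend on $a_1,a_2,\mu_1,\mu_2$. A step computes $x^{(k+N)}$ and then $y^{(k+N)}$, with one solve with $P$ and one with $Q$.

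We require consistency: the solution of (1) must always be a fixed point. This is equivalent to

$$f_1(1)=f_2(1)=0,\qquad g_0(1)=g_1(1).\tag{11}$$

The convergence factor of (10) is the spectral radius of its companion iteration matrix, which is the largest modulus of a zero of

$$\Delta(\lambda)=\det\begin{pmatrix}f_1(\lambda)I+g_1(\lambda)P^{-1}A&g_0(\lambda)P^{-1}B\\-g_2(\lambda)Q^{-1}B^T&f_2(\lambda)I\end{pmatrix}.$$

Method (4) is the case $N=1$ with real coefficients.

Let $\nu_*$ be the larger zero of

$$p(\nu)=\nu^2-\sqrt{\kappa_A}\,(1+\sigma)\nu+\sigma,\tag{12}$$

and let $\nu_0=\sqrt{\kappa_A\kappa_S}$. Since $p(\nu_0)=\sigma(1-\kappa_A)\le0$, both zeros are real and positive, and

$$1<\nu_0\le\nu_*\le(1+1/\sigma)\,\nu_0.\tag{13}$$

The substitution $\nu=(1+\rho)/(1-\rho)$ turns $p(\nu)=0$ into $\rho^2-(1-\rho_A)\rho_S\rho-\rho_A=0$. Hence the number (3) is

$$\rho_*=\frac{\nu_*-1}{\nu_*+1}.$$

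Both main lower bounds are built from the polynomials

$$\ell(\xi)=1+(\kappa_S-1)\xi,\qquad \varphi(\xi)=\big(1+(\nu_*^2-1)\xi\big)\big(1+(\kappa_S\nu_*^{-2}-1)\xi\big).$$

**Lemma 3.** *We have*

$$\varphi(\xi)=\ell(\xi)+(\kappa_A-1)(1+\sigma)^2\xi(1-\xi)=\kappa_A\ell(\xi)-(\kappa_A-1)\big(1-(1+\sigma)\xi\big)^2.\tag{14}$$

*In particular, $\ell\le\varphi\le\kappa_A\ell$ on $[0,1]$. If $\kappa_A\le1+\rho_S$, then also $1\le\varphi\le\kappa_S$ on $[0,1]$.*

*Proof.* The polynomial $\varphi-\ell$ has degree at most two and vanishes at $0$ and $1$. By (12), its derivative at $0$ is

$$(\nu_*+\sigma/\nu_*)^2-(1+\sigma)^2=(\kappa_A-1)(1+\sigma)^2.$$

This gives the first identity. The second follows from

$$\ell(\xi)-(1+\sigma)^2\xi(1-\xi)=\big(1-(1+\sigma)\xi\big)^2.$$

Finally, $\varphi$ is concave and $\varphi'(1)=(1+\sigma)^2(1+\rho_S-\kappa_A)$. If this number is nonnegative, then $\varphi$ increases on $[0,1]$ from $1$ to $\kappa_S$. □

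For a single spectral interval, lower bounds for stationary methods can be obtained from the Schwarz lemma, as in the gain margin argument of [16]. Here there are two intervals. We restrict the problem to a curve in the $(a,\mu)$-rectangle on which the characteristic equation is quadratic in the curve parameter. We then apply the Schwarz lemma to both roots together, in the spirit of the spectral Schwarz lemma of [14].

**Theorem 2.** *Every stationary method (10)–(11) has worst-case convergence factor at least $\rho_*$. This already holds for the problems with $m=n=1$.*

*Proof.* For $\xi\in[0,1]$ take

$$A=a_2\ell(\xi),\qquad P=\varphi(\xi),\qquad B=\sqrt{a_2\mu_2},\qquad Q=1.$$

By Lemma 3, $P^{-1}A\in[a_1,a_2]$. Also $Q^{-1}B^TA^{-1}B=\mu_2/\ell(\xi)\in[\mu_1,\mu_2]$. For this problem $\varphi(\xi)\Delta(\lambda)$ equals

$$H(\lambda,\xi)=f_1f_2\,\varphi(\xi)+a_2\,g_1f_2\,\ell(\xi)+a_2\mu_2\,g_0g_2,$$

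where $f_i$ and $g_i$ are evaluated at $\lambda$.

Suppose that the convergence factor is at most $\rho\in(0,1)$ for all $\xi\in[0,1]$. Let $\Omega=\{|\lambda|>\rho\}\cup\{\infty\}$. The function $\lambda^{-2N}H(\lambda,\xi)$ is holomorphic in $\lambda\in\Omega$. By the degree conditions its value at $\infty$ is $\varphi(\xi)$. Hence it has no zero in $\Omega$ when $\xi\in[0,1]$.

Substituting $\xi=1/u$, we get the polynomial

$$u^2H(\lambda,1/u)=f_1f_2\,(u+\nu_*^2-1)(u+\kappa_S\nu_*^{-2}-1)+a_2\,g_1f_2\,u(u+\kappa_S-1)+a_2\mu_2\,g_0g_2\,u^2.\tag{15}$$

Its leading coefficient in $u$ is $H(\lambda,0)$. Dividing by it, we obtain a quadratic

$$u^2+c_1(\lambda)u+c_0(\lambda)$$

with $c_0,c_1$ holomorphic on $\Omega$. Its roots $u_1(\lambda),u_2(\lambda)$ have three properties.

(a) They do not lie in $[1,\infty)$, because $\lambda^{-2N}H(\lambda,\xi)\ne0$ for $0<\xi\le1$.

(b) Both are $O(|\lambda-1|)$ as $\lambda\to1$. Indeed, in (15) the coefficient of $u$ is divisible by $f_2$, and the constant term is divisible by $f_1f_2$. So $c_1=O(|\lambda-1|)$ and $c_0=O(|\lambda-1|^2)$ by (11).

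(c) At $\lambda=\infty$ they are $1-\nu_*^2$ and $1-\kappa_S\nu_*^{-2}$.

With the principal square root, the function

$$\Psi(u)=\frac{\sqrt{1-u}-1}{\sqrt{1-u}+1}$$

maps $\mathbb C\setminus[1,\infty)$ holomorphically into the unit disc. It satisfies $\Psi(0)=0$ and $\Psi(1-\nu_*^2)=\rho_*$. For $j\ge1$ put

$$S_j(\lambda)=\Psi(u_1(\lambda))^{2j}+\Psi(u_2(\lambda))^{2j}.$$

This is the trace of $\Psi(C(\lambda))^{2j}$, where $C(\lambda)$ is the companion matrix of the quadratic. By (a), $S_j$ is holomorphic on $\Omega$ and $|S_j|\le2$. By (b), it has a zero of order at least $2j$ at $\lambda=1$.

The function $\zeta(\lambda)=\rho(\lambda-1)/(\lambda-\rho^2)$ maps $\Omega$ conformally onto the unit disc, with $\zeta(1)=0$ and $\zeta(\infty)=\rho$. The Schwarz lemma therefore gives $|S_j|\le2|\zeta|^{2j}$ on $\Omega$. By (c), both values of $\Psi$ at $\lambda=\infty$ are real and one of them is $\rho_*$. Thus

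$$\rho_*^{2j}\le S_j(\infty)\le2\rho^{2j}.$$

Letting $j\to\infty$, we obtain $\rho\ge\rho_*$. □

Next we show that $N=2$ suffices to attain this bound. Write $w=(x,y)$, and let $\mathcal G(w)$ be the result of one sweep (4) with

$$\theta=1,\qquad\omega=1/a_1,\qquad\tau=1/\sqrt{\mu_1\mu_2}.\tag{16}$$

This value of $\omega$ is the limiting case of the Bramble–Pasciak scaling. Starting from $w^{(-1)}=w^{(0)}$, define

$$w^{(k+1)}=w^{(k)}+\eta\big(\mathcal G(w^{(k)})-w^{(k)}\big)+\rho_*^2\big(w^{(k)}-w^{(k-1)}\big),\qquad\eta=\frac{1-\rho_*^2}{\sqrt{\kappa_A}}.\tag{17}$$

We measure the initial error by

$$\mathcal E_0=\Big(\frac{\|x^{(0)}-x^*\|_A^2}{\sqrt{\mu_1\mu_2}}+\|y^{(0)}-y^*\|_Q^2\Big)^{1/2}.$$

**Theorem 3.** *Method (17) is a stationary method with $N=2$. On every problem satisfying (2), its convergence factor is $\rho_*$ and*

$$\|y^{(k)}-y^*\|_Q\le(2k+1)\,\rho_*^k\,\mathcal E_0.\tag{18}$$

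*Proof.* We may assume that $P=I$ and $Q=I$. For the parameters (16),

$$I-M=\begin{pmatrix}\omega A&\omega B\\ \tau B^T(\omega A-I)&\omega\tau B^TB\end{pmatrix}.$$

We first show that its eigenvalues lie in

$$J=\big[\sqrt{\kappa_A}/\nu_*,\ \sqrt{\kappa_A}\,\nu_*\big].$$

Since $1-\omega a_1=0$, they are real by Lemma 2. By (13), $[1,\kappa_A]\subset J$. By Lemma 2 again, an eigenvalue $\Lambda\notin[1,\kappa_A]$ satisfies

$$\Lambda^2/c-\Lambda+t(1-\Lambda)=0\tag{19}$$

for some $c\in[1,\kappa_A]$ and $t\in[1/\sigma,\sigma]$. Put $X=\Lambda/\sqrt{\kappa_A}$. If $X>\nu_*$, then $\Lambda>1$, and the left side of (19) is at least

$$X^2-\Lambda+\sigma(1-\Lambda)=p(X)>0.$$

If $X<1/\nu_*$, then $\Lambda<1$, and the left side of (19) is at least

$$X^2-\Lambda+(1-\Lambda)/\sigma=(X-1/\nu_*)(X-\nu_*/\sigma)>0.$$

Hence $\Lambda\in J$. Since $\eta J=[(1-\rho_*)^2,(1+\rho_*)^2]$, for each $\Lambda\in J$ there is $\gamma\in[-1,1]$ with

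$$1+\rho_*^2-\eta\Lambda=2\rho_*\gamma.$$

Let $f(\lambda)=(\lambda-1)(\lambda-\rho_*^2)$. The iterates (17) satisfy (10) with

$$f_1=f_2=f,\qquad g_0=g_1=\eta\omega\lambda,\qquad g_2=\tau(f+\eta\lambda).$$

Adding $\tau B^T$ times the first block row of the determinant to the second gives

$$\Delta(\lambda)=\det\big(f(\lambda)I+\eta\lambda(I-M)\big).$$

So $\Delta$ is a product of factors $\lambda^2-2\rho_*\gamma\lambda+\rho_*^2$, and all its zeros have modulus $\rho_*$.

It remains to prove (18). The errors are $e^{(k)}=R_k(I-M)e^{(0)}$, where

$$R_k(\Lambda)=\rho_*^k\big(U_k(\gamma)-\rho_*U_{k-1}(\gamma)\big)$$

and $U_k$ is the Chebyshev polynomial of the second kind. Thus $|R_k|\le(2k+1)\rho_*^k$ on $J$. Following [3], put $Z=(\omega A-I)^{1/2}$ and

$$D=\begin{pmatrix}Z&0\\0&\sqrt{\omega/\tau}\,I\end{pmatrix},\qquad K=\begin{pmatrix}\omega A&\sqrt{\omega\tau}\,ZB\\ \sqrt{\omega\tau}\,B^TZ&\omega\tau B^TB\end{pmatrix}.$$

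Then $D(I-M)=KD$. If $Z$ is invertible, $K$ and $I-M$ have the same characteristic polynomial. This remains true in general, as we see by replacing $A$ with $A+\varepsilon I$ and letting $\varepsilon\to0$. Since $K$ is symmetric,

$$\|De^{(k)}\|=\|R_k(K)De^{(0)}\|\le(2k+1)\rho_*^k\|De^{(0)}\|.$$

Finally, $\|De^{(k)}\|\ge\sqrt{\omega/\tau}\,\|y^{(k)}-y^*\|$ and $\|De^{(0)}\|\le\sqrt{\omega/\tau}\,\mathcal E_0$. This proves (18). □

The *rate* belonging to a factor $\rho$ is $-\ln\rho$.

**Corollary 1.** *The optimal worst-case convergence factor of stationary methods is $\rho_*$. The ratio $\ln\rho_*/\ln\rho_G$ tends to $\infty$ as $\kappa_A\to\infty$ with $\kappa_S$ fixed. It tends to $\sqrt{2-1/\kappa_A}$ as $\kappa_S\to\infty$ with $\kappa_A$ fixed.*

*Proof.* The first assertion follows from Theorems 2 and 3. Since $\ln\frac{\nu+1}{\nu-1}\sim2/\nu$ as $\nu\to\infty$, it suffices to consider $\nu_G/\nu_*$. From $G(\nu)\le\nu-1$ we get $\nu_G\ge2\kappa_A-1$, while $\nu_*\le\sqrt{\kappa_A}(1+\sigma)$. This gives the first limit.

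For the second, write (6) as

$$\nu_G^2=\kappa_S+2(\kappa_A-1)(\nu_G+\kappa_S)\frac{\nu_G}{\nu_G-1}.$$

As $\kappa_S\to\infty$, this gives $\nu_G=O(\sigma)$ and then $\nu_G^2/\kappa_S\to2\kappa_A-1$. By (13), $\nu_*^2/\kappa_S\to\kappa_A$. □

## 4. Examples for nonstationary methods

We now allow the coefficients to change from step to step and to depend on the problem in any way. Take $x^{(0)}=0$ and $y^{(0)}=0$, and define $\mathcal X_0=\{0\}$ and

$$\mathcal Y_k=Q^{-1}\big(\operatorname{span}\{q\}+B^T\mathcal X_k\big),\qquad \mathcal X_{k+1}=\mathcal X_k+P^{-1}\big(\operatorname{span}\{b\}+A\mathcal X_k+B\mathcal Y_k\big).$$

A *subspace method* is one whose approximation after $k$ solves with $P$ lies in $\mathcal X_k\times\mathcal Y_k$. This class contains (4) and (17), also with variable parameters. It contains MINRES, GMRES and the Bramble–Pasciak method with the usual block preconditioners formed from $P$ and $Q$. It also contains nonlinear inexact Uzawa methods whose inner conjugate gradient iterations are preconditioned by $P$ and $Q$.

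Put $\rho_0=(\nu_0-1)/(\nu_0+1)$.

**Theorem 4.** *Let (i) $\rho=\rho_*$ and $\kappa_A\le1+\rho_S$, or (ii) $\rho=\rho_0$ and $\kappa_A$ be arbitrary. Then for every $k\ge0$ there is a problem satisfying (2), with $n=k+3$ and $\mathcal E_0>0$, such that*

$$\|y-y^*\|_Q\ge\frac{\rho^{k+2}}{\sqrt{1+\sigma}}\,\mathcal E_0\qquad\text{for all }y\in\mathcal Y_k.\tag{20}$$

*Proof.* We begin with the standard construction showing that the Chebyshev bound is sharp (cf. [9]). Put

$$d=k+2,\qquad \nu=\frac{1+\rho}{1-\rho},\qquad \xi_*=-\frac1{\nu^2-1}.$$

Let $V=\operatorname{diag}(\xi_0,\dots,\xi_d)$ with $\xi_i=\sin^2\frac{i\pi}{2d}$, and let $L_i$ be the Lagrange basis polynomials for these nodes. The sign of $L_i(\xi_*)$ is $(-1)^i=T_d(1-2\xi_i)$, where $T_d$ is the Chebyshev polynomial of the first kind. Hence

$$\Gamma:=\sum_i|L_i(\xi_*)|=T_d(1-2\xi_*)=\tfrac12(\rho^d+\rho^{-d})\le\rho^{-d}.$$

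Define the unit vector $y^*$ by $y_i^*=(|L_i(\xi_*)|/\Gamma)^{1/2}$. For every polynomial $R$ of degree at most $d$ with $R(\xi_*)=1$, the Cauchy–Schwarz inequality gives

$$\|R(V)y^*\|\ge\sum_i(y_i^*)^2|R(\xi_i)|\ge\frac1\Gamma\Big|\sum_iL_i(\xi_*)R(\xi_i)\Big|=\frac1\Gamma\ge\rho^d.\tag{21}$$

In both cases we take $P=I$ and $Q=I$. It suffices to construct a problem with $\mathcal E_0^2\le1+\sigma$ in which every $y\in\mathcal Y_k$ satisfies $y^*-y=R(V)y^*$ for such an $R$.

(i) Let $m=2n$ and

$$W=\begin{pmatrix}(I-V)^{1/2}\\-V^{1/2}\end{pmatrix},\qquad B=\sqrt{a_2\mu_1}\begin{pmatrix}(I-V)^{1/2}\\ \sigma V^{1/2}\end{pmatrix},\qquad A=a_1I+(a_2-a_1)WW^T.$$

Then

$$W^TW=I,\qquad B^TB=a_2\mu_1\ell(V),\qquad W^TB=\sqrt{a_2\mu_1}\,\big(I-(1+\sigma)V\big).\tag{22}$$

So $B$ has full column rank, the eigenvalues of $A$ are $a_1$ and $a_2$, and $A^{-1}=a_1^{-1}I-(a_1^{-1}-a_2^{-1})WW^T$. From (22) and (14),

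$$B^TA^{-1}B=\mu_1\Big[\kappa_A\ell(V)-(\kappa_A-1)\big(I-(1+\sigma)V\big)^2\Big]=\mu_1\varphi(V).$$

Since $\kappa_A\le1+\rho_S$, Lemma 3 shows that (2) holds.

Take $b=0$ and $q=-\mu_1\varphi(V)y^*$. The solution is $(x^*,y^*)$ with $x^*=-A^{-1}By^*$. Since $\|x^*\|_A^2\le\mu_2$, we have $\mathcal E_0^2\le1+\sigma$.

Let $\mathcal K_j=\{g(V)q:\deg g\le j\}$ and $\mathcal K_{-1}=\{0\}$. The three matrices in (22) are polynomials in $V$ of degree at most one. Therefore $B^T$ maps $B\mathcal K_{j-1}+W\mathcal K_{j-1}$ into $\mathcal K_j$, and $A$ maps it into $B\mathcal K_{j-1}+W\mathcal K_j$. By induction,

$$\mathcal X_j\subset B\mathcal K_{j-1}+W\mathcal K_{j-1},\qquad\mathcal Y_j\subset\mathcal K_j.$$

Thus each $y\in\mathcal Y_k$ equals $g(V)q$ with $\deg g\le k$, and $y^*-y=R(V)y^*$ with $R=1+\mu_1g\varphi$. This polynomial has degree at most $k+2$. Since $\nu=\nu_*$, we have $\varphi(\xi_*)=0$ and so $R(\xi_*)=1$.

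(ii) Let $m=n$, $c(\xi)=a_1\mu_1\big(1+(\kappa_A\kappa_S-1)\xi\big)$ and

$$A=a_1\big(I+(\kappa_A-1)V\big),\qquad B=c(V)^{1/2}.$$

The eigenvalues of $A$ lie in $[a_1,a_2]$, and those of $B^TA^{-1}B$ are

$$\mu_1\,\frac{(1-\xi_i)+\kappa_A\kappa_S\xi_i}{(1-\xi_i)+\kappa_A\xi_i}\in[\mu_1,\mu_2].$$

Take $b=By^*$ and $q=0$, so that $x^*=0$ and $\mathcal E_0=1$. By induction,

$$\mathcal X_j\subset\{Bg(V)y^*:\deg g\le j-1\},\qquad \mathcal Y_j\subset\{c(V)g(V)y^*:\deg g\le j-1\}.$$

Thus $y^*-y=R(V)y^*$ with $R=1-cg$ of degree at most $k$. Since $\nu=\nu_0$, we have $c(\xi_*)=0$ and so $R(\xi_*)=1$. □

**Corollary 2.** *Let $\varepsilon_k$ be the infimum, over all subspace methods, of the worst-case value of $\|y^{(k)}-y^*\|_Q/\mathcal E_0$ after $k$ solves with $P$. If $\kappa_A\le1+\rho_S$, then $\varepsilon_k^{1/k}\to\rho_*$. In general,*

$$\rho_*^2\le\rho_0\le\liminf_{k\to\infty}\varepsilon_k^{1/k}\le\limsup_{k\to\infty}\varepsilon_k^{1/k}\le\rho_*,$$

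*and $\ln\rho_0/\ln\rho_*\to1$ as $\kappa_S\to\infty$, uniformly in $\kappa_A$.*

*Proof.* The bounds on $\varepsilon_k$ follow from (18) and (20), and the last limit follows from (13). By (12),

$$\nu_0=\frac{\sigma}{1+\sigma}\Big(\nu_*+\frac{\sigma}{\nu_*}\Big)\ge\frac12\Big(\nu_*+\frac1{\nu_*}\Big)=\frac{1+\rho_*^2}{1-\rho_*^2}.$$

Hence $\rho_0\ge\rho_*^2$. □

The condition $\kappa_A\le1+\rho_S$ describes a good inner solver. For example, it holds when $\kappa_S\ge9$ and $P$ is a multigrid preconditioner with $[a_1,a_2]=[2/3,1]$.

Table 1 lists values computed from (6), (3) and Theorem 4.

Table 1. Worst-case convergence factors.

| $\kappa_A$ | $\kappa_S$ | Best method (4), $\rho_G$ | Best stationary method, $\rho_*$ | Lower bound for subspace methods |
|---|---|---|---|---|
| 1 | 9 | 0.500 | 0.500 | 0.500 |
| 1.5 | 9 | 0.675 | 0.614 | 0.614 |
| 4 | 9 | 0.848 | 0.768 | 0.714 |
| 100 | 9 | 0.990 | 0.951 | 0.935 |
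| 4 | 1 | 0.775 | 0.577 | 0.333 |

To summarize, tuning the inexact generalized SOR-like method gives the worst-case factor $\rho_G$. One momentum term lowers it to $\rho_*$, and no further memory or constant parameters in (10) can lower it again. For $\kappa_A\le1+\rho_S$ no subspace method can do so either. For $\kappa_A>1+\rho_S$ we have not determined the exact limit of nonstationary methods, which Corollary 2 places between $\rho_0$ and $\rho_*$.

## References

1. Z.-Z. Bai, B.N. Parlett and Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102** (2005), 1–38.
2. Z.-Z. Bai and Z.-Q. Wang, *On parameterized inexact Uzawa methods for generalized saddle point problems*, Linear Algebra Appl. **428** (2008), 2900–2932.
3. J.H. Bramble and J.E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp. **50** (1988), 1–17.
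4. J.H. Bramble, J.E. Pasciak and A.T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal. **34** (1997), 1072–1092.
5. Yu.V. Bychenkov and E.V. Chizhonkov, *Iterative Methods for Solving Saddle Point Problems* (in Russian), BINOM, Moscow, 2010.
6. X. Feng and L. Shao, *On the generalized SOR-like methods for saddle point problems*, J. Appl. Math. & Informatics **28** (2010), 663–677.
7. G.H. Golub and R.S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods I, II*, Numer. Math. **3** (1961), 147–168.
8. G.H. Golub, X. Wu and J.-Y. Yuan, *SOR-like methods for augmented systems*, BIT **41** (2001), 71–85.
9. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math. **33** (1979), 181–193.
10. C. Greif, J. Liesen and J. Ramme, *On Bramble–Pasciak-type preconditioners and their properties*, arXiv:2611.34379 (2026).
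11. M.A. Louka and N.M. Missirlis, *A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems*, arXiv:1502.02280 (2015).
12. Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl. **35** (2014), 143–173.
13. Y. Notay, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl. **40** (2019), 122–146.
14. T.J. Ransford and M.C. White, *Holomorphic self-maps of the spectral unit ball*, Bull. London Math. Soc. **23** (1991), 256–262.
15. A. Salim, L. Condat, D. Kovalev and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, Proc. AISTATS, 2022.
16. V. Ugrinovskii, I.R. Petersen and I. Shames, *A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions*, Automatica **155** (2023), 111129.
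17. D.M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
18. W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comp. **71** (2002), 479–505.
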